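# Complexity of a second order corrector algorithm for symmetric cone programming from any interior starting point and with any commutative scaling

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an interior point algorithm with a second order corrector step for symmetric cone programming. It may start at any interior point, feasible or not, and may use any scaling of the commutative class at each iteration. If an optimal pair with zero duality gap exists, the algorithm reduces the gap and the residuals by a factor $\epsilon\le 1/2$ in $O(\sqrt r\log(\chi(1+\omega)/\epsilon))$ iterations, with an absolute constant. Here $r$ is the rank of the Euclidean Jordan algebra, $\chi$ measures the centrality of the starting point, and $\omega$ is the size of an optimal pair relative to that point. No estimate of $\omega$, restart or self-dual embedding is used. The bound of Zhang and Zhang (2011) is $O(r^{3/2}\sqrt\kappa\log\epsilon^{-1})$, for a sufficiently large central starting point and scalings with condition number at most $\kappa$. We also show that $\kappa$ can be deleted from their bound without changing their algorithm.

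**Keywords** Symmetric cone · Euclidean Jordan algebra · Infeasible interior point method · Commutative class · Polynomial complexity

**Mathematics Subject Classification** 90C25 · 90C22 · 90C51

## 1 Introduction

Symmetric cone programming (SCP) contains linear programming (LP), second order cone programming and semidefinite programming (SDP). Primal-dual interior point methods (IPMs) for it go back to Nesterov and Todd (1997). Monteiro and Zhang (1998) introduced the commutative class of search directions for SDP, and Schmieta and Alizadeh (2003) carried it over to SCP. The class contains the Nesterov–Todd (NT), XS and SX directions.

Outside narrow neighborhoods of the central path, the standard bounds for this class contain a factor $\sqrt\kappa$, where $\kappa$ bounds the condition number of an operator $G$ determined by the scaling. One has $\kappa=1$ for NT and $\kappa=O(r)$ for XS and SX in a wide neighborhood, and no finite $\kappa$ serves the whole class. From a feasible start, the long step method of Schmieta and Alizadeh takes $O(r\sqrt\kappa\log\epsilon^{-1})$ iterations. For SDP, Li and Terlaky (2010) obtained $O(\sqrt{r\kappa}\log\epsilon^{-1})$ by extending the method of Ai and Zhang (2005). In a narrow neighborhood, Monteiro (1998) proved an SDP bound free of $\kappa$.

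For infeasible starting points, Rangarajan (2006) proved the bound $O(r^2\sqrt\kappa\log\epsilon^{-1})$. Zhang and Zhang (2011) added a second order corrector, following Mehrotra (1992) and Y. Zhang and D. Zhang (1995), and obtained $O(r^{3/2}\sqrt\kappa\log\epsilon^{-1})$. Later work includes Gu et al. (2011), Liu et al. (2013) and Yang et al. (2016). The best published bounds that we know for such methods are $O(r\log\epsilon^{-1})$ for NT and $O(r^{3/2}\log\epsilon^{-1})$ for XS and SX. They assume a well centered starting point that dominates an optimal pair up to a constant factor.

The order $\sqrt r$ can be reached by homogenizing the problem (Ye et al. 1994; Nesterov et al. 1999; Karimi and Tunçel 2020). The results of that kind known to us start from a centered point and, for scalings other than NT, keep the iterates close to the path. The recent wide neighborhood arc-search method of Yamashita and Yang (2026), which uses an embedding and the NT scaling, takes $O(r\log\epsilon^{-1})$ iterations for SDP.

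In this paper we prove the bound
$$O\Big(\sqrt r\,\log\frac{\chi(1+\omega)}{\epsilon}\Big)$$
for a second order corrector algorithm applied to the original problem. We assume only that the constraints are linearly independent and that an optimal pair with zero gap exists. The numbers $\chi$ and $\omega$ are defined in (4). Compared with the main theorem of Zhang and Zhang (2011), the exponent of $r$ drops from $3/2$ to $1/2$ and $\kappa$ disappears. Moreover, the starting point may be any interior point, and its centrality and size enter only through the logarithm.

The proof has two parts. The first is an estimate of the Jordan product in weighted norms, whose constant is the same for every commutative scaling. The second is a merit function. When the direction that removes infeasibility is long, we damp it, and we show that the step then increases an affine function that is bounded above in terms of $\omega$.

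Several ingredients are borrowed. The arc and the corrector are those of Zhang and Zhang (2011). Measuring centrality by a positive part is due to Ai and Zhang (2005), and the weight $\sqrt r$ on that part appears in Liu et al. (2013). Separate control of the gap and the infeasibility was studied by Mizuno et al. (1995). Our affine function occurs in the self-dual model of Ye et al. (1994). Centering at logarithmic cost is known for feasible LP from Jansen et al. (1996).

Section 2 collects facts on Euclidean Jordan algebras. Section 3 states the algorithm, Section 4 analyzes it, and Section 5 concludes.

## 2 Euclidean Jordan algebras

We follow Faraut and Korányi (1994). Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $K$. We use $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and its norm $\|\cdot\|$, and write $x\succeq s$ if $x-s\in K$. Put $L(x)s=x\circ s$ and $Q_x=2L(x)^2-L(x^2)$.

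Every $x\in V$ has a spectral decomposition $x=\sum_{i=1}^r x_ic_i$ in a Jordan frame $c_1,\dots,c_r$. Functions of $x$ are defined through the eigenvalues $x_i$. In particular, $x^+=\sum_i\max\{x_i,0\}c_i$.

**Theorem 1** (Peirce decomposition; Faraut and Korányi 1994, Theorem IV.2.1) *Given a Jordan frame, put $V_{ii}=\mathbb Rc_i$ and $V_{ij}=V_{ji}=\{z:c_i\circ z=c_j\circ z=z/2\}$ for $i\ne j$. Then $V$ is the orthogonal sum of the spaces $V_{ij}$, $i\le j$, and*
$$V_{ij}\circ V_{ij}\subseteq V_{ii}+V_{jj},\qquad V_{ij}\circ V_{jk}\subseteq V_{ik}\ \ (i\ne k),\qquad V_{ij}\circ V_{kl}=0\ \ (\{i,j\}\cap\{k,l\}=\varnothing).$$

If $x=\sum_i x_ic_i$, then $L(x)$ and $Q_x$ act on $V_{ij}$ as multiplication by $(x_i+x_j)/2$ and $x_ix_j$, respectively. It follows that $\|x\circ s\|\le\|x\|\|s\|$. The next facts are also standard; for part (b) see Schmieta and Alizadeh (2003, Proposition 21).

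**Proposition 1** *Let $x,s,p\in\operatorname{int}K$, $\tilde x=Q_px$ and $\tilde s=Q_{p^{-1}}s$.*

(a) *$Q_p$ is self-adjoint and maps $K$ onto $K$. Moreover, $Q_p^{-1}=Q_{p^{-1}}$, $Q_{p^{1/2}}^2=Q_p$ and $Q_{Q_px}=Q_pQ_xQ_p$.*

(b) *The elements $Q_{x^{1/2}}s$, $Q_{s^{1/2}}x$ and $Q_{\tilde x^{1/2}}\tilde s$ have the same eigenvalues, whose sum is $\langle x,s\rangle$.*

(c) *The elements $x$ and $s$ operator commute, that is, $L(x)L(s)=L(s)L(x)$, if and only if they share a Jordan frame. In that case $Q_{x^{1/2}}s=x\circ s$.*

For $\nu>0$ define
$$\mathcal D_\nu(z)=\|(\nu e-z)^+\|=\operatorname{dist}(z-\nu e,K).$$
This function depends only on the eigenvalues of $z$. It is 1-Lipschitz and nonincreasing in the order $\succeq$, and
$$\lambda_{\min}(z)\ge\nu-\mathcal D_\nu(z).\tag{1}$$

## 3 Algorithm

### 3.1 Problem background

Let $A:V\to\mathbb R^m$ be linear and surjective, with adjoint $A^T$. We consider
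$$(P)\ \ \min\{\langle c,x\rangle:Ax=b,\ x\in K\},\qquad (D)\ \ \max\{b^Ty:A^Ty+s=c,\ s\in K\}.$$
A *solution* is a triple $(x_*,s_*,y_*)$ with
$$Ax_*=b,\qquad A^Ty_*+s_*=c,\qquad x_*,s_*\in K,\qquad\langle x_*,s_*\rangle=0.\tag{2}$$
We do not assume strict feasibility.

For $x,s\in\operatorname{int}K$, the commutative class $\mathcal C(x,s)$ consists of all $p\in\operatorname{int}K$ such that $\tilde x=Q_px$ and $\tilde s=Q_{p^{-1}}s$ operator commute. The XS and SX scalings are $p=s^{1/2}$ and $p=x^{-1/2}$, and the NT scaling is the one with $\tilde x=\tilde s$. Directions are scaled in the same way: $\Delta\tilde x=Q_p\Delta x$ and $\Delta\tilde s=Q_{p^{-1}}\Delta s$. Inner products between primal and dual vectors are unchanged by scaling.

For $p\in\mathcal C(x,s)$, the Newton system
$$A\Delta x=f_1,\qquad A^T\Delta y+\Delta s=f_2,\qquad \tilde s\circ\Delta\tilde x+\tilde x\circ\Delta\tilde s=f_3\tag{3}$$
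has a unique solution $\Delta=(\Delta x,\Delta s,\Delta y)$. This is well known, and it also follows from Lemma 1(a) below. If $f_1=0$ and $f_2=0$, then $\langle\Delta x,\Delta s\rangle=0$.

Fix any $x_0,s_0\in\operatorname{int}K$ and $y_0\in\mathbb R^m$. Put $\mu_0=\langle x_0,s_0\rangle/r$ and
$$\chi=\frac{\mu_0}{\lambda_{\min}(Q_{x_0^{1/2}}s_0)}\ge1,\qquad \omega=\inf\frac{\langle x_0,s_*\rangle+\langle x_*,s_0\rangle}{\langle x_0,s_0\rangle}.\tag{4}$$
The infimum is over all solutions, and $\omega=\infty$ if there is none.

Let $R_p=Ax_0-b$ and $R_d=A^Ty_0+s_0-c$. We say that $(x,s,y)$ has *level* $\phi$ if
$$Ax-b=\phi R_p,\qquad A^Ty+s-c=\phi R_d.$$
We also use the affine function
$$J=J(x,y)=\frac{\langle R_d,x-x_0\rangle-R_p^T(y-y_0)}{r\mu_0}.$$

### 3.2 Algorithm

The algorithm works with states $Z=(x,s,y,\phi,M)$, where $0<\phi\le1\le M$ and $(x,s,y)$ has level $\phi$. Put $\bar\mu=M\phi\mu_0$. The state is *admissible* if
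$$x,s\in\operatorname{int}K,\qquad\langle x,s\rangle\le r\bar\mu.$$
Thus $M$ limits how far the gap may lag behind the infeasibility. For an admissible state, define
$$\nu=\max\{\nu'\in(0,\bar\mu/8]:\mathcal D_{\nu'}(Q_{x^{1/2}}s)\le\nu'/2\},\qquad\vartheta=8\nu/\bar\mu\in(0,1].\tag{5}$$
The set in (5) contains $\min\{\lambda_{\min}(Q_{x^{1/2}}s),\bar\mu/8\}$, and the maximum exists by continuity. The merit function is
$$\Psi(Z)=\log\frac{\phi}{M\vartheta}-\frac1{200}\min\Big\{\frac JM,\,3\Big\}.$$

**Step 1:** Choose $\epsilon\in(0,1/2]$. Set $Z_0=(x_0,s_0,y_0,1,1)$ and $k=0$.

**Step 2:** Write $Z_k=(x,s,y,\phi,M)$. If $M\phi\le\epsilon$, stop. Otherwise choose any $p\in\mathcal C(x,s)$ and put
$$v=\tilde x\circ\tilde s,\qquad g=(\nu e-v)^+,\qquad h=4\nu e-\vartheta v+\sqrt r\,g.$$
Let $\Delta^h$ and $\Delta^f$ solve (3) with right-hand sides $(0,0,h)$ and $(-\phi R_p,-\phi R_d,0)$, respectively.

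**Step 3:** Put $B=9\sqrt{r\nu/2}$ and $t_f=(-2\langle\Delta x^f,\Delta s^f\rangle)^{1/2}$. With the convention $3B/0=\infty$, set
$$\eta=\min\{\vartheta/4,\ 3B/t_f\},\qquad\Delta^a=\Delta^h+\eta\Delta^f.$$

**Step 4:** Let the corrector $\Delta^c$ solve (3) with right-hand side $(0,0,-\Delta\tilde x^a\circ\Delta\tilde s^a)$.

**Step 5:** Put $\iota=1$ if $J>2M$, and $\iota=0$ otherwise. Define the state $Z(\alpha)$ by
$$(x(\alpha),s(\alpha),y(\alpha))=(x,s,y)+\alpha\Delta^a+\alpha^2\Delta^c,\tag{6}$$
$$\phi(\alpha)=(1-\alpha\eta)\phi,\qquad M(\alpha)=(1+\iota\alpha)M.$$

**Step 6:** Let $\alpha_k$ be the first of $1,\frac12,\frac14,\dots$ for which $Z(\alpha)$ is admissible and $\Psi(Z(\alpha))\le\Psi(Z_k)-\alpha/15$. Set $Z_{k+1}=Z(\alpha_k)$, increase $k$ by one and return to Step 2.

*Remark 1* The three linear systems have the same matrix, so one factorization per iteration suffices. The number $t_f$ is real by Lemma 1(a). By (3), the point (6) has level $\phi(\alpha)$.

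*Remark 2* No neighborhood is imposed. The centrality term $-\log\vartheta$ of $\Psi$ vanishes whenever $\lambda_{\min}(Q_{x^{1/2}}s)\ge\bar\mu/8$. A step may leave this wide region if it makes enough progress in the other terms.

## 4 Analysis

We first prove estimates that hold uniformly over the commutative class. Let $x,s\in\operatorname{int}K$ operator commute, and put $G=L(s)^{-1}L(x)$. Define
$$\|u\|_P=\|G^{-1/2}u\|,\qquad\|w\|_D=\|G^{1/2}w\|,\qquad\|z\|_*=\|(L(x)L(s))^{-1/2}z\|,$$
and $\|(u,w)\|_G^2=\|u\|_P^2+\|w\|_D^2$. Note that $|\langle u,w\rangle|\le\|u\|_P\|w\|_D$.

The factor $\sqrt\kappa$ in earlier work comes from bounding $\|u\circ w\|$ by these weighted norms. It does not arise if the product is measured in $\|\cdot\|_*$.

**Lemma 1** *Let $x,s\in\operatorname{int}K$ operator commute, with $x\circ s\succeq\ell e$ and $\ell>0$. For all $u,w\in V$:*

(a) $\|s\circ u+x\circ w\|_*^2=\|(u,w)\|_G^2+2\langle u,w\rangle$;

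(b) $\|Q_{x^{-1/2}}u\|\le\ell^{-1/2}\|u\|_P$ *and* $\|Q_{s^{-1/2}}w\|\le\ell^{-1/2}\|w\|_D$;

(c) $\|u\circ w\|_*\le11\,\ell^{-1/2}\|u\|_P\|w\|_D$.

*Proof* Part (a) follows from $(L(x)L(s))^{-1/2}(s\circ u+x\circ w)=G^{-1/2}u+G^{1/2}w$.

Write $x=\sum x_ic_i$ and $s=\sum s_ic_i$, so that $x_is_i\ge\ell$. Put $X_{ij}=(x_i+x_j)/2$ and $S_{ij}=(s_i+s_j)/2$. Then $G$ acts on $V_{ij}$ as $X_{ij}/S_{ij}$. Since
$$S_{ij}\ge\frac\ell2\Big(\frac1{x_i}+\frac1{x_j}\Big)=\frac{\ell X_{ij}}{x_ix_j},$$
we have $Q_x^{-1}\le\ell^{-1}G^{-1}$ as quadratic forms. This is the first inequality of (b), and the second is symmetric.

For (c), let $z\in V$, and denote Peirce components by $u_{ij}=u_{ji}$, and likewise for $w$ and $z$. By Theorem 1, three components contribute to $\langle u\circ w,z\rangle$ only if their index pairs have the form $ij$, $jk$, $ik$, where $i,j,k$ need not be distinct. Hence
$$\langle u\circ w,z\rangle\le\sum_{i,j,k=1}^r\|u_{ij}\|\|w_{jk}\|\|z_{ik}\|=\sum_{i,j,k=1}^r\beta_{ijk}U_{ij}W_{jk}Y_{ik},$$
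where
$$U_{ij}=\sqrt{\frac{S_{ij}}{X_{ij}}}\,\|u_{ij}\|,\qquad W_{jk}=\sqrt{\frac{X_{jk}}{S_{jk}}}\,\|w_{jk}\|,\qquad Y_{ik}=\sqrt{X_{ik}S_{ik}}\,\|z_{ik}\|,$$
$$\beta_{ijk}^2=\frac{X_{ij}}{X_{jk}X_{ik}}\cdot\frac{S_{jk}}{S_{ij}S_{ik}}.$$
From $X_{ij}\le X_{jk}+X_{ik}$ and $S_{jk}\le S_{ij}+S_{ik}$ we obtain
$$\beta_{ijk}^2\le\Big(\frac1{X_{jk}}+\frac1{X_{ik}}\Big)\Big(\frac1{S_{ij}}+\frac1{S_{ik}}\Big)\le\frac{13}\ell.$$
Indeed, in each of $X_{jk}S_{ij}$, $X_{jk}S_{ik}$ and $X_{ik}S_{ij}$ the two factors share an index, so each product is at least $\ell/4$. Also $X_{ik}S_{ik}\ge\sqrt{x_ix_ks_is_k}\ge\ell$.

The sum $\sum U_{ij}W_{jk}Y_{ik}$ is at most the product of the Frobenius norms of the $r\times r$ matrices $U$, $W$ and $Y$. Choose $z=(L(x)L(s))^{-1}(u\circ w)$. These norms are then at most $\sqrt2\|u\|_P$, $\sqrt2\|w\|_D$ and $\sqrt2\|u\circ w\|_*$, while $\langle u\circ w,z\rangle=\|u\circ w\|_*^2$. Since $\sqrt{8\cdot13}<11$, part (c) follows. □

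Versions of the next lemma are known. See Rangarajan (2006) for the smallest eigenvalue and Li and Terlaky (2010) for matrices. We include a short proof.

**Lemma 2** *For $x\in\operatorname{int}K$, $s\in V$ and $\nu>0$, we have $\mathcal D_\nu(Q_{x^{1/2}}s)\le\mathcal D_\nu(x\circ s)$.*

*Proof* Let $\Theta=Q_{x^{1/2}}L(x)^{-1}$. In the Peirce decomposition of $x$, it acts on $V_{ij}$ as $2\sqrt{x_ix_j}/(x_i+x_j)$. So $\Theta e=e$, and $\Theta$ has norm at most one. Comparing the actions on each $V_{ij}$ also gives
$$L(x)^{-1}=\int_0^\infty Q_{\exp(-\tau x/2)}\,d\tau,$$
so $\Theta K\subseteq K$. Therefore $\operatorname{dist}(\Theta z,K)\le\operatorname{dist}(z,K)$ for every $z$. Take $z=x\circ s-\nu e$. □

An error that is small in $\|\cdot\|_*$ may be large in $\|\cdot\|$. Its effect on centrality is nevertheless small, because it can be absorbed into a small relative change of the dual variable.

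**Lemma 3** *Let $x,s,\ell$ be as in Lemma 1. Let $x_+=x+u$ and $s_+=s+w$, with $\|(u,w)\|_G\le\sqrt\ell/22$. Suppose that*
$$x_+\circ s_+=q+E,\qquad\|E\|_*\le\delta\sqrt\ell,\qquad\delta\le1/22.$$
*Then $x_+,s_+\in\operatorname{int}K$, and for every $\nu>0$,*
$$\mathcal D_\nu(Q_{x_+^{1/2}}s_+)\le\mathcal D_\nu(q)+3\delta\nu.$$

*Proof* Both points are interior by Lemma 1(b). Put $d=L(x_+)^{-1}E$, so that $x\circ d=E-u\circ d$. By Lemma 1(a) and (c),
$$\|d\|_D=\|x\circ d\|_*\le\delta\sqrt\ell+\tfrac12\|d\|_D.$$
Thus $\|d\|_D\le2\delta\sqrt\ell$.

The element $s'=s_+-d$ satisfies $x_+\circ s'=q$. Lemma 1(b) gives $\|Q_{s^{-1/2}}(s'-s)\|\le3/22$, so $Q_{s^{-1/2}}s'\succeq\frac{19}{22}e$. In particular, $s'\in\operatorname{int}K$. By Proposition 1(a), $Q_{s'}\ge(19/22)^2Q_s$ as quadratic forms. Hence
$$\langle d,Q_{s'}^{-1}d\rangle^{1/2}\le\tfrac{22}{19}\|Q_{s^{-1/2}}d\|\le3\delta.$$

Let $a=Q_{x_+^{1/2}}s'$ and $f=Q_{a^{-1/2}}Q_{x_+^{1/2}}d$. Then $Q_{x_+^{1/2}}s_+=Q_{a^{1/2}}(e+f)$. Proposition 1(a) gives $\|f\|^2=\langle d,Q_{s'}^{-1}d\rangle$, so $\|f\|\le3\delta<1$.

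Obtain $\hat a$ from $a$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,\nu\}$. Then $a\succeq\hat a$ and $\mathcal D_\nu(\hat a)=\mathcal D_\nu(a)$, and $Q_{\hat a^{1/2}}$ has norm at most $\nu$. Using Proposition 1(b) twice, we get
$$\begin{aligned}
\mathcal D_\nu(Q_{a^{1/2}}(e+f))&=\mathcal D_\nu(Q_{(e+f)^{1/2}}a)\le\mathcal D_\nu(Q_{(e+f)^{1/2}}\hat a)\\
&=\mathcal D_\nu(\hat a+Q_{\hat a^{1/2}}f)\le\mathcal D_\nu(a)+3\delta\nu.
\end{aligned}$$
Finally, $\mathcal D_\nu(a)\le\mathcal D_\nu(q)$ by Lemma 2. □

We apply these estimates to the second order arc. From now on, the weighted norms are those of the scaled pair $(\tilde x,\tilde s)$, and $\|\Delta\|_G$ means $\|(\Delta\tilde x,\Delta\tilde s)\|_G$.

**Lemma 4** *Let $x,s\in\operatorname{int}K$, $p\in\mathcal C(x,s)$ and $v=\tilde x\circ\tilde s\succeq\ell e$, with $\ell>0$. Let $\Delta^a$ solve (3) with any right-hand side $(f_1,f_2,h)$. Define $\Delta^c$ as in Step 4 and the arc by (6). Put*
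$$t=\|\Delta^a\|_G,\quad\zeta=t/\sqrt\ell,\quad\pi=\langle\Delta x^a,\Delta s^a\rangle,\quad\xi=\langle\Delta x^a,\Delta s^c\rangle+\langle\Delta x^c,\Delta s^a\rangle.$$
*Then*
$$t^2=\|h\|_*^2-2\pi,\qquad|\xi|\le6\zeta t^2=6\zeta^3\ell,\qquad\langle x(\alpha),s(\alpha)\rangle=\operatorname{tr}(v+\alpha h)+\alpha^3\xi.\tag{7}$$
*If $\alpha\ge0$ and $\alpha\zeta\le1/30$, then $x(\alpha),s(\alpha)\in\operatorname{int}K$, and for every $\nu'>0$,*
$$\mathcal D_{\nu'}(Q_{x(\alpha)^{1/2}}s(\alpha))\le\mathcal D_{\nu'}(v+\alpha h)+220(\alpha\zeta)^3\nu'.\tag{8}$$

*Proof* The first identity is Lemma 1(a). Put $T=\|\Delta^c\|_G$. Since $\langle\Delta x^c,\Delta s^c\rangle=0$, Lemma 1(a) and (c) give
$$T=\|\Delta\tilde x^a\circ\Delta\tilde s^a\|_*\le\frac{11t^2}{2\sqrt\ell}\le6\zeta t.$$
By the Cauchy–Schwarz inequality, $|\xi|\le tT\le6\zeta t^2$.

The corrector cancels the quadratic term in $\alpha$, so $\tilde x(\alpha)\circ\tilde s(\alpha)=v+\alpha h+E$ with
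$$E=\alpha^3(\Delta\tilde x^a\circ\Delta\tilde s^c+\Delta\tilde x^c\circ\Delta\tilde s^a)+\alpha^4\Delta\tilde x^c\circ\Delta\tilde s^c.$$
Taking traces completes (7).

If $\alpha\zeta\le1/30$, the whole step has $G$-norm at most $\alpha t+\alpha^2T\le\sqrt\ell/25$. By Lemma 1(c),
$$\frac{\|E\|_*}{\sqrt\ell}\le\frac{11}{\ell}\Big(\alpha^3tT+\frac{\alpha^4T^2}2\Big)\le66(\alpha\zeta)^3+198(\alpha\zeta)^4\le73(\alpha\zeta)^3<\frac1{22}.$$
Lemma 3 and Proposition 1(b) give the remaining claims. □

The next lemma relates $J$ to the steps and to the size of a solution.

**Lemma 5** *If $(x,s,y)$ and $(x',s',y')$ have levels $\phi$ and $\phi'$, then*
$$\langle x'-x,s'-s\rangle=r\mu_0(\phi'-\phi)\big(J(x',y')-J(x,y)\big).\tag{9}$$
*If moreover $x,s\in K$ and $\phi>0$, then*
$$J(x,y)\le\omega-1+\frac{\langle x,s\rangle}{r\phi\mu_0}.\tag{10}$$

*Proof* We have $s'-s=(\phi'-\phi)R_d-A^T(y'-y)$ and $A(x'-x)=(\phi'-\phi)R_p$. This gives (9).

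For (10), we may assume that a solution exists. Fix one, and let $\omega_*$ be its quotient in (4). It has level 0, while the starting point has level 1 and $J(x_0,y_0)=0$. So (9) yields $J(x_*,y_*)=\omega_*-1$. Applying (9) again,
$$r\mu_0\phi\big(J(x,y)-\omega_*+1\big)=\langle x-x_*,s-s_*\rangle\le\langle x,s\rangle.$$
Take the infimum over all solutions. □

We now consider one iteration, starting from an admissible state $Z$. Put
$$\bar\alpha=\frac1{6000\sqrt r}.$$
We write $\bar\mu(\alpha)$, $\vartheta(\alpha)$ and $J(\alpha)$ for the quantities belonging to $Z(\alpha)$.

**Lemma 6** *For $0<\alpha\le\bar\alpha$, the state $Z(\alpha)$ is admissible, and*
$$\vartheta(\alpha)\ge\min\{1,(1+\alpha)\vartheta\},\tag{11}$$
$$\frac{J(\alpha)-J}{M}\ge\begin{cases}-11\alpha&\text{if }\eta=\vartheta/4,\\ 14\alpha&\text{if }\eta<\vartheta/4.\end{cases}\tag{12}$$

*Proof* We first bound the directions. By (5), (1) and Proposition 1, we have $\|g\|\le\nu/2$ and $v\succeq\ell e$ with $\ell=\nu/2$. Let $v_i$ be the eigenvalues of $v$. Since $\sum_i v_i\le r\bar\mu$ and $\vartheta\bar\mu=8\nu$,
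$$\|4\nu e-\vartheta v\|_*^2=\sum_i\Big(\frac{16\nu^2}{v_i}-8\nu\vartheta+\vartheta^2v_i\Big)\le32r\nu=64r\ell.$$
Also $\|\sqrt r\,g\|_*^2\le r\|g\|^2/\ell\le r\ell$. Thus $\|\Delta^h\|_G=\|h\|_*\le9\sqrt{r\ell}=B$.

By Lemma 1(a), $t_f=\|\Delta^f\|_G$. The choice of $\eta$ and the triangle inequality give
$$t\le4B,\qquad\text{and}\qquad t\ge2B\ \text{ if }\eta<\vartheta/4.\tag{13}$$
Hence $\zeta\le36\sqrt r$, and for $\alpha\le\bar\alpha$,
$$\alpha\zeta\le1/30,\qquad\alpha^2\zeta^3\le\sqrt r/700.\tag{14}$$

*Admissibility.* By Lemma 4, $x(\alpha)$ and $s(\alpha)$ are interior. From $\operatorname{tr}g\le\sqrt r\,\nu/2$, (7) and (14),
$$\langle x(\alpha),s(\alpha)\rangle\le(1-\alpha\vartheta)r\bar\mu+\tfrac92\alpha r\nu+3\alpha^3\zeta^3\nu\le r\bar\mu-2\alpha r\nu.$$
The right side equals $(1-\alpha\vartheta/4)r\bar\mu$, which is at most $r\bar\mu(\alpha)$.

*Proof of (11).* Let $\vartheta'=\min\{1,(1+\alpha)\vartheta\}$ and $\nu'=\vartheta'\bar\mu(\alpha)/8$. Then
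$$(1-\alpha/4)\nu\le\nu'\le(1+\alpha)^2\nu\le(1+3\alpha)\nu.$$
Using the upper bound, $\vartheta\le1$ and $\nu e-v\preceq g$, we find
$$\nu'e-(v+\alpha h)\preceq(1-\alpha\vartheta)(\nu e-v)-\alpha\sqrt r\,g\preceq(1-\alpha\sqrt r)g.$$
With the lower bound on $\nu'$, this yields
$$\mathcal D_{\nu'}(v+\alpha h)\le(1-\alpha\sqrt r)\frac\nu2\le\Big(1-\frac34\alpha\sqrt r\Big)\frac{\nu'}2.$$
By (14), the error term in (8) is at most $\frac{220}{700}\alpha\sqrt r\,\nu'\le\frac38\alpha\sqrt r\,\nu'$. So $\nu'$ belongs to the set in (5) for the state $Z(\alpha)$, and (11) follows.

*Proof of (12).* Apply (9) to the current point and the point (6). Its left side is $\alpha^2\pi+\alpha^3\xi$, and the levels differ by $-\alpha\eta\phi$. By (7) and (14), $\alpha|\xi|\le t^2/5$. Therefore
$$\frac{J(\alpha)-J}M=\frac{\alpha(-\pi-\alpha\xi)}{\eta r\bar\mu}\ge\frac{\alpha}{\eta r\bar\mu}\Big(\frac3{10}t^2-\frac12B^2\Big).$$
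Recall that $B^2=\frac{81}2r\nu$. If $\eta=\vartheta/4$, then $\eta r\bar\mu=2r\nu$, and the right side is at least $-\frac{81}8\alpha\ge-11\alpha$. If $\eta<\vartheta/4$, then $\eta r\bar\mu<2r\nu$, and by (13) the bracket is at least $\frac7{10}B^2\ge28r\nu$. □

**Lemma 7** *For $0<\alpha\le\bar\alpha$, we have $\Psi(Z(\alpha))\le\Psi(Z)-\alpha/15$. Consequently, Step 6 is well defined and $\alpha_k\ge\bar\alpha/2$.*

*Proof* Write $\Psi=\Lambda-H/200$, where $\Lambda=\log\phi-\log M-\log\vartheta$ and $H=\min\{J/M,3\}$. By Step 5 and (11), none of the three terms of $\Lambda$ increases. We use $\log(1+\alpha)\ge\alpha/2$ and distinguish three cases.

*Case 1: $J>2M$.* Here $M(\alpha)=(1+\alpha)M$, so $\Lambda$ falls by at least $\alpha/2$. By (12) and $2<H\le3$,
$$\frac{J(\alpha)}{M(\alpha)}\ge\frac{H-11\alpha}{1+\alpha}\ge H-14\alpha.$$
Thus $\Psi$ falls by at least $(\frac12-\frac{14}{200})\alpha$.

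*Case 2: $J\le2M$ and $\eta<\vartheta/4$.* Here $M$ is unchanged. By (12) and $14\alpha\le1$, the quantity $H$ rises by at least $14\alpha$. Thus $\Psi$ falls by at least $0.07\alpha$.

*Case 3: $J\le2M$ and $\eta=\vartheta/4$.* If $\vartheta\ge1/2$, then $\log\phi$ falls by at least $\alpha/8$. If $\vartheta<1/2$, then $\log\vartheta$ rises by at least $\alpha/2$, by (11). By (12), $H$ falls by at most $11\alpha$. Thus $\Psi$ falls by at least $(\frac18-\frac{11}{200})\alpha=0.07\alpha$.

Since $0.07>1/15$, the lemma follows. □

We can now prove the main result.

**Theorem 2** *Let $A$ be surjective. Start the algorithm at any $x_0,s_0\in\operatorname{int}K$ and $y_0\in\mathbb R^m$, and use any scalings from the commutative class. For $\Omega\ge1$, put*
$$N(\Omega)=\Big\lceil180000\,\sqrt r\,\log\frac{5\chi\Omega^2}{\epsilon}\Big\rceil.$$

(a) *If (2) has a solution, the algorithm stops after at most*
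$$N(\max\{1,\omega\})=O\Big(\sqrt r\,\log\frac{\chi(1+\omega)}\epsilon\Big)$$
*iterations. Its last iterate satisfies $x_k,s_k\in\operatorname{int}K$ and*
$$\|Ax_k-b\|\le\epsilon\|R_p\|,\qquad\|A^Ty_k+s_k-c\|\le\epsilon\|R_d\|,\qquad\langle x_k,s_k\rangle\le\epsilon\langle x_0,s_0\rangle.\tag{15}$$

(b) *Whether or not (2) has a solution, within $N(\Omega)$ iterations the algorithm either stops with (15) or reaches $M_k>2\Omega$. The latter proves that $\omega>\Omega$.*

*Proof* The state $Z_0$ is admissible, with $J=0$ and $\vartheta\ge\min\{1,8/\chi\}\ge1/\chi$. So $\Psi(Z_0)\le\log\chi$. By Lemma 7, every iteration lowers $\Psi$ by at least $\bar\alpha/30$. Since $\Psi(Z_k)\ge\log(\phi_k/M_k)-3/200$ and $\exp(3/200)<5/4$,
$$M_k\phi_k\le\frac54\,\chi M_k^2\exp\Big(-\frac{k}{180000\sqrt r}\Big).\tag{16}$$

Suppose that $M$ increases at iteration $k$. By Step 5, (10) and admissibility,
$$2M_k<J(x_k,y_k)\le\omega-1+M_k.$$
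Hence $M_{k+1}\le2M_k<2\omega$. It follows that
$$M_k\le\max\{1,2\omega\}\quad\text{for all }k.\tag{17}$$

If the algorithm reaches $k=N(\Omega)$ with $M_k\le2\Omega$, then (16) gives $M_k\phi_k\le\epsilon$, and it stops. Whenever it stops, $\phi_k\le\epsilon$ and $\langle x_k,s_k\rangle\le rM_k\phi_k\mu_0\le\epsilon r\mu_0$, which gives (15). If instead $M_k>2\Omega$ for some $k$, then (17) gives $\omega>\Omega$. This proves (b). Taking $\Omega=\max\{1,\omega\}$ proves (a). □

Recall the wide neighborhood $\mathcal N_{-\infty}(\gamma)$, for $\gamma\in(0,1)$. It consists of the interior points with $\lambda_{\min}(Q_{x^{1/2}}s)\ge(1-\gamma)\mu$, where $\mu=\langle x,s\rangle/r$. The starting point of Zhang and Zhang (2011, Remark 2) satisfies
$$x_0=s_0=\rho_0e,\qquad x_*,s_*\preceq\Phi\rho_0e\ \text{ for some solution}.\tag{18}$$

**Corollary 1** *For any commutative scalings, in particular for NT, XS and SX, the algorithm takes $O(\sqrt r\log((1+\Phi)/\epsilon))$ iterations under (18). From a strictly feasible point of $\mathcal N_{-\infty}(\gamma)$, it takes $O\big(\sqrt r\log\frac1{(1-\gamma)\epsilon}\big)$ iterations.*

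*Proof* Under (18), $\chi=1$ and $\omega\le2\Phi$. In the strictly feasible case, a solution exists by conic duality, and $\langle x_0-x_*,s_0-s_*\rangle=0$. So $\omega=1$ and $\chi\le1/(1-\gamma)$. □

*Remark 3* By (11), Theorem 2 remains true if Step 6 also requires $\vartheta(\alpha)\ge\vartheta$. Under (18), we then have $\vartheta=1$ throughout, and all iterates lie in $\mathcal N_{-\infty}(15/16)$. The bound therefore also holds for a method confined to a fixed wide neighborhood.

Finally we return to the algorithm of Zhang and Zhang (2011). It fixes $\sigma,\gamma\in(0,1)$ and computes $\Delta^a$ from (3) with right-hand side $(-\phi R_p,-\phi R_d,\sigma\mu e-v)$. It uses the corrector of Step 4 and the arc (6), with $\phi(\alpha)=(1-\alpha)\phi$. Its step minimizes $\mu(\alpha)=\langle x(\alpha),s(\alpha)\rangle/r$ over the initial interval of $(0,1]$ on which
$$(x(\alpha),s(\alpha),y(\alpha))\in\mathcal N_{-\infty}(\gamma),\qquad\mu(\alpha)\ge\phi(\alpha)\mu_0.\tag{19}$$
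It stops when $\mu\le\epsilon\mu_0$, which implies (15).

**Theorem 3** *With any scalings from the commutative class, the algorithm of Zhang and Zhang stops in $O(r^{3/2}\log\epsilon^{-1})$ iterations under (18). From a strictly feasible point of $\mathcal N_{-\infty}(\gamma)$, it stops in $O(r^{3/4}\log\epsilon^{-1})$ iterations. The constants depend only on $\sigma$, $\gamma$ and, in the first case, $\Phi$.*

*Proof* Apply Lemma 4 with $\ell=(1-\gamma)\mu$ and $h=\sigma\mu e-v$. Let $\alpha\le1$ and $\alpha\zeta\le1/30$. We have $v+\alpha h\succeq\nu'e$ for $\nu'=[(1-\alpha)(1-\gamma)+\alpha\sigma]\mu\le\mu$. So (1), (7) and (8) give
$$\lambda_{\min}(Q_{x(\alpha)^{1/2}}s(\alpha))\ge\nu'-220\alpha^3\zeta^3\mu,\qquad|\mu(\alpha)-(1-\alpha+\alpha\sigma)\mu|\le6\alpha^3\zeta^3\mu.$$
Note that $\nu'-(1-\gamma)(1-\alpha+\alpha\sigma)\mu=\alpha\gamma\sigma\mu$ and $\mu\ge\phi\mu_0$. If also $226\alpha^2\zeta^3\le\gamma\sigma(1-\sigma)$, it follows that (19) holds and $\mu(\alpha)\le(1-\alpha(1-\sigma)/2)\mu$. Each iteration therefore multiplies $\mu$ by at most $1-\theta(1+\zeta)^{-3/2}$, where $\theta>0$ depends only on $\sigma$ and $\gamma$.

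It remains to bound $\zeta$. We have
$$\|h\|_*^2=\sum_i\frac{(\sigma\mu-v_i)^2}{v_i}\le\frac{2r\mu}{1-\gamma}.$$
In the feasible case $\pi=0$, so $\zeta=O(\sqrt r)$ by (7). This gives the second bound.

Under (18), we use the usual comparison with a solution, as in Rangarajan (2006). Put $\bar x=x_0-x_*$ and $\bar s=s_0-s_*$. Then $\Delta x^a+\phi\bar x\in\ker A$ and $\Delta s^a+\phi\bar s\in\operatorname{range}A^T$, so
$$-\pi=\phi\big(\langle\bar s,\Delta x^a\rangle+\langle\bar x,\Delta s^a\rangle\big)+\phi^2\langle\bar x,\bar s\rangle.$$
The last term is at most $\phi^2r\mu_0\le r\mu$. The norm of an element of $K$ is at most its trace. Hence Lemma 1(b) gives
$$|\langle\bar s,\Delta x^a\rangle|\le\zeta\,\|Q_{\tilde x^{1/2}}Q_{p^{-1}}\bar s\|\le\zeta\langle x,s_0+s_*\rangle\le\zeta(1+\Phi)\langle x,s_0\rangle,$$
and likewise $|\langle\bar x,\Delta s^a\rangle|\le\zeta(1+\Phi)\langle x_0,s\rangle$. By (9), (10) and $\phi\mu_0\le\mu$,
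$$\phi\big(\langle x,s_0\rangle+\langle x_0,s\rangle\big)=\phi r\big(\mu+\mu_0+(1-\phi)\mu_0J\big)\le(2+\omega)r\mu\le2(1+\Phi)r\mu.$$
Substituting these bounds into the first identity of (7), we obtain
$$(1-\gamma)\zeta^2\le\frac{2r}{1-\gamma}+2r+4(1+\Phi)^2r\zeta.$$
Thus $\zeta=O(r)$, which gives the first bound. □

*Remark 4* For XS and SX, Zhang and Zhang (2011) proved $O(r^2\log\epsilon^{-1})$ and $O(r^{5/4}\log\epsilon^{-1})$ in these two cases. Theorem 3 lowers both by a factor $\sqrt r$. It also covers sequences of scalings along which the condition number of $G$ is unbounded.

## 5 Conclusions

For symmetric cone programs with an optimal pair of zero gap, a second order corrector algorithm attains the bound $O(\sqrt r\log(\chi(1+\omega)/\epsilon))$ from every interior starting point and for all commutative scalings. The exponent $1/2$ is proved for the algorithm of Section 3. For the unchanged algorithm of Zhang and Zhang, we have removed the factor $\sqrt\kappa$ only. The analysis assumes exact solution of the Newton systems and does not cover scalings outside the commutative class. The numerical constants have not been optimized.
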